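# INSTALLATION AND CONVERSION OF EQUIPMENT WITH FLUCTUATING DEMAND AND PURE SET-UP COSTS: A CONDITIONAL LOWER BOUND AND POLYNOMIAL ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract** Fong's recursion for installing and converting $n$ types of equipment over $T$ periods has about $nR^{n-1}$ states per period, where $R$ is the final total demand. We ask how far it can be improved when demands may fall as well as rise, idle capacity is free, and each installation or conversion bears only a set-up cost. Under the Strong Exponential Time Hypothesis, for fixed $n\ge4$ and $\varepsilon>0$, no algorithm takes time $O((T+R)^{n-2-\varepsilon})$, even if all operations in a period cost the same. When conversions cost the same in both directions, we give an algorithm with running time $T^n(n\log(R+2))^{O(n)}$. Under the hypothesis, the best exponent of $T$ for such costs therefore lies between $n-2$ and $n$. For arbitrary set-up costs and fixed $n$, we give a strongly polynomial $O(T^{4n})$ algorithm.

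## 1. Introduction

The planning of several types of equipment which can be converted into one another was studied in [2]. There the problem is represented as a concave cost network and solved by dynamic programming with an $(n-1)$-dimensional state. Except when demand is linear, the bound on the number of states is a power of the total demand $R$, and so is exponential in the length of the data even for $n=2$. In §6.4 of [2] the recursion is carried over to demands which may decline, as when a railway loses passengers and gains freight. That case is the subject of this paper. We ask whether the dimension of the recursion can be lowered substantially, and whether its dependence on $R$ can be removed.

Related recursions based on extreme flows were developed in [6] and [5]. The difficulty with declining demand is that every decline creates a source in the network. In [1], uncapacitated concave cost flow on a grid with a fixed number of rows is shown to be polynomial when the sources lie in one row. It is NP-hard when sources and sinks both occupy at least two rows, even if every arc bears only a set-up cost. Lot sizing with remanufacturing, another model with several sources, is NP-hard as well [9].

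Both reductions charge for carrying stock, whereas idle capacity is free in [2]. We show that this difference is decisive for pure set-up costs. Call the resulting problem P; it is defined in §2. Call the costs *symmetric* if, in each period, converting type $i$ to type $j$ costs the same as converting $j$ to $i$.

**Theorem 1.** Assume the Strong Exponential Time Hypothesis (SETH), and fix $n\ge4$ and $\varepsilon>0$. Then P cannot be solved in time $O((T+R)^{n-2-\varepsilon})$. This holds even if initial capacities are zero and all installations and conversions in a given period have the same cost.

**Theorem 2.** For fixed $n$, P can be solved in $O(T^{4n})$ operations, whatever the size of the demands.

**Theorem 3.** With symmetric costs, P can be solved in $T^n(n\log(R+2))^{O(n)}$ operations.

Set-up costs are concave, so Theorem 1 applies to the full model of §6.4 of [2]. Under SETH, any running time $O(T^aR^d)$ for that model must have $a+d\ge n-2$. The hard instances are symmetric, so Theorem 3 is within two of the best possible exponent. To our knowledge, no polynomial algorithm for P with arbitrary fixed $n$, and no lower bound on its exponent, was known.

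In §2 we formulate the problem. The lower bound is proved and illustrated in §3, and the two algorithms are derived in §4 and §5. In §6 we examine the roles of declining demand and of unit costs.

## 2. Problem Formulation

### 2.1. Statement of problem

There are $n\ge2$ types and $T$ periods. Let $D_{it}$ be the demand for type $i$ in period $t$, and $D_{i0}$ its initial capacity. These are nonnegative integers, with no monotonicity assumed. In period $t$, let $x_{it}$ be the amount of type $i$ installed, $y_{ijt}$ the amount converted from $i$ to $j$, and $z_{it}$ the resulting capacity of type $i$. A policy must satisfy

$$z_{it}=z_{i,t-1}+x_{it}+\sum_{j\ne i}(y_{jit}-y_{ijt}),\qquad x_{it},\,y_{ijt}\ge0, \tag{1}$$

$$z_{it}\ge D_{it},\qquad z_{i0}=D_{i0},\qquad z_{iT}=D_{iT}. \tag{2}$$

These are the constraints of [2], with idle capacity $I_{it}=z_{it}-D_{it}$.

Each positive $x_{it}$ or $y_{ijt}$ is an *operation*. It costs $C_{it}\ge0$ or $H_{ijt}\ge0$ respectively, regardless of its amount. Problem P is to find a policy of least total cost. The total amount installed is fixed, so a unit price common to all installations could be added without changing the problem.

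Put $R=\sum_iD_{iT}$. Total capacity never falls, and hence

$$\sum_i z_{it}\le R\quad\text{for all }t. \tag{3}$$

We may therefore assume $\sum_iD_{it}\le R$ for all $t$, and $R\ge1$. Running times in Theorems 2 and 3 count arithmetic operations and comparisons, on numbers of polynomial length.

### 2.2. Formulation by steps

For the algorithms, introduce a type 0, the *depot*, which holds the capacity not yet installed. Put $D_{00}=R-\sum_{i\ge1}D_{i0}$ and $D_{0t}=0$ for $t\ge1$. An installation is then a transfer from the depot.

Divide each period into $n^2$ *steps*, one for each possible operation, giving $N=n^2T$ steps in all. Step $\tau$ has a sender $i_\tau$, a receiver $j_\tau$ and a set-up cost $h_\tau$. Let $z_i(\tau)$ be the level of type $i$ after step $\tau$. We require $z_i(\tau)\ge d_i(\tau)$, with equality at $\tau=0$ and $\tau=N$, where

$$d_i(n^2t)=D_{it},\qquad d_i(\tau)=-R\ \text{ for all other }\tau .$$

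The bounds $-R$ do not change the optimum. Cycles of conversions within a period can be cancelled at no extra cost. The remaining transfers decompose into paths of total amount at most $R$, so no type sends more than $R$ in a period.

### 2.3. Two classical facts

**Fact A** [3]. Consider a network without upper bounds whose node supplies sum to zero. It has a nonnegative flow meeting these supplies if and only if every node set with no entering arc has nonnegative total supply.

**Fact B** [10, Chapter 19]. Consider a system of equations with integral right-hand sides and a 0–1 matrix in which the ones of each column are consecutive. Any real solution can be made an integral solution by rounding each entry up or down suitably.

## 3. A Lower Bound

SETH [4] states that for every $\delta>0$ there is a $\kappa$ such that satisfiability of formulas with $v$ variables and at most $\kappa$ literals per clause cannot be decided in time $O(2^{(1-\delta)v})$. As in [8], we split the variables into groups. The assignment to each group will be stored as idle capacity.

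### 3.1. Construction

Let $k=n-1\ge3$. Types $1,\dots,k$ are called *registers* and type $n$ is the *hub*.

Take a formula with $v$ variables and $M\ge1$ clauses. Adding dummy variables if necessary, split the variables into $k$ groups of size $\lceil v/k\rceil$. Number the assignments to each group $0,\dots,V-1$, where $V=2^{\lceil v/k\rceil}$. For each $S\in\{0,\dots,k(V-1)\}$ we construct an instance of P which decides whether there is a satisfying assignment $(u_1,\dots,u_k)$ with $\sum_iu_i=S$.

The horizon consists of $L=kM$ *tests* followed by one closing period. Test $l=(c-1)k+i$, where $1\le i\le k$, concerns clause $c$ and register $i(l)=i$. Define

$$g_l(u)=\begin{cases}nu+1&\text{if assignment $u$ to group $i$ satisfies clause $c$,}\\ nu+2&\text{otherwise,}\end{cases}$$

$$b_l=\begin{cases}nS+2k-1&\text{if } i(l)=1,\\ nS+2k&\text{otherwise.}\end{cases}$$

Each $g_l$ is increasing. Put $Q=nkV$ and $R=3Q$, so that $g_l(u)\le Q$ and $b_l\le Q$.

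For $1\le r\le L-k+1$, *window* $r$ is the set $\{r,\dots,r+k-1\}$. It contains one test of each register. Let $\omega_l\in\{1,\dots,k\}$ be the number of windows containing $l$. Test $l$ consists of the following periods, in which all demands not mentioned are zero.

a. An opening period $t_l$. The hub has demand $R-b_l$, register $i(l)$ has demand $g_l(0)$, and every other register has demand 1.

b. For $u=1,\dots,V-1$ in turn, $\omega_l$ periods in which register $i(l)$ has demand $g_l(u)$.

c. A peak period, in which register $i(l)$ has demand $2Q$.

In the closing period $t_{L+1}=T$, the hub has demand $R-k$ and each register has demand 1. The final total demand is thus $R$, and no period has a larger total. Initial capacities are zero.

Every operation in period $t$ costs $W-t$, where $W=(n+2L+1)T$. Define

$$Z=(n+2L)W-n-\sum_{l=1}^{L}(t_l+1+t_{l+1})-(L-k+1)S .$$

### 3.2. Properties of optimal policies

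**Lemma 1.** Every policy has at least $n+2L$ operations. If it has exactly that many, they are:

- $n$ operations in period 1;
- for each $l$, a conversion from the hub to register $i(l)$ in one of the periods $t_l+1,\dots,t_{l+1}-1$, called the *loan*;
- for each $l$, a conversion from register $i(l)$ to the hub in period $t_{l+1}$.

*Proof:* All demands are positive in period $t_1=1$, so each type is the receiver of an operation in that period.

By (3), at the end of every opening or closing period the hub holds at least $2Q$ and each register at most $Q$. At the peak of test $l$, register $i(l)$ holds at least $2Q$ and the hub at most $Q$. Thus over the periods $t_l+1,\dots,t_{l+1}-1$ the hub loses capacity and register $i(l)$ gains it. This needs an operation, and a single operation achieves both only if it is the stated loan. The same argument in reverse applies to period $t_{l+1}$. ∎

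**Lemma 2.** There is a policy of cost at most $Z$ if and only if the formula has a satisfying assignment with $\sum_iu_i=S$.

*Proof:* A policy with more than $n+2L$ operations costs at least

$$(n+2L+1)(W-T)=(n+2L)W>Z .$$

A policy of cost at most $Z$ therefore has the form given in Lemma 1. Let its loan in test $l$ take place in period $t_l+1+s_l$, where $0\le s_l\le\omega_l(V-1)$. Its cost is then

$$Z+(L-k+1)S-\sum_ls_l. \tag{4}$$

Put $u_l=\lceil s_l/\omega_l\rceil$. In the period before the loan, register $i(l)$ has demand $g_l(u_l)$. Its capacity has not changed since the end of period $t_{l-k+1}$, or since the end of period 1 if $l\le k$. Hence, for every window $r$ containing $l$, it holds at least $g_l(u_l)$ at the end of period $t_r$. The hub then holds at least $R-b_r$, so (3) gives

$$\sum_{l=r}^{r+k-1}g_l(u_l)\le b_r. \tag{5}$$

Since $g_l(u)\ge nu+1$, the sum of the $u_l$ over a window is at most $S+k/n$. As $k<n$, it is at most $S$. Summing over the windows,

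$$\sum_ls_l\le\sum_l\omega_lu_l\le(L-k+1)S .$$

By (4) equality must hold, so every window has sum exactly $S$. Comparing consecutive windows gives $u_{l+k}=u_l$. Thus all tests use the same assignment $(u_1,\dots,u_k)$, whose sum is $S$.

Now take the window formed by the tests of clause $c$. There $b_r=nS+2k-1$, so by (5) some test has $g_l(u_l)=nu_l+1$. Hence every clause is satisfied.

Conversely, let $(u_1,\dots,u_k)$ be a satisfying assignment with sum $S$, and put $u_l=u_{i(l)}$. In period 1, install $g_i(u_i)$ units in each register $i$ and the rest of the $R$ units in the hub. In test $l$, lend all the capacity of the hub in period $t_l+1+\omega_lu_l$. In period $t_{l+1}$, return all but $g_{l+k}(u_l)$ units, or all but one unit if $l+k>L$.

At the end of period $t_l$ the registers together hold at most $nS+2k$. When $i(l)=1$ they hold at most $nS+2k-1$, because the clause is satisfied. So the demand of the hub is met. Every register always holds at least one unit. The tested register holds $g_l(u_l)$ before its loan and at least $2Q$ during it, which meets its demands. The closing demands are met exactly. By (4) the cost is $Z$. ∎

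*Proof of Theorem 1:* We may assume $\varepsilon\le1$. For fixed $n$ there are $O(V)$ instances. Each has $T+R=O(MV)$, and all its numbers are polynomially bounded in $MV$. An algorithm with exponent $n-2-\varepsilon=k-1-\varepsilon\ge1$ would let us construct and solve all of them in time

$$V^{k-\varepsilon}\,\mathrm{poly}(M,v)=2^{(1-\varepsilon/k)v}\,\mathrm{poly}(M,v).$$

By Lemma 2 this decides satisfiability. For each fixed clause length, $M$ is polynomial in $v$, so SETH is contradicted. ∎

### 3.3. A numerical example

Take $n=4$, one Boolean variable $u_i$ in each group, the single clause $u_1\vee\neg u_2$, and $S=1$. Then $R=72$, $W=110$, and the demands are as follows.

| Period | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| Register 1 | 2 | 5 | 48 | 1 | 0 | 0 | 1 | 0 | 0 | 1 |
| Register 2 | 1 | 0 | 0 | 1 | 6 | 48 | 1 | 0 | 0 | 1 |
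| Register 3 | 1 | 0 | 0 | 1 | 0 | 0 | 2 | 6 | 48 | 1 |
| Hub | 63 | 0 | 0 | 62 | 0 | 0 | 62 | 0 | 0 | 69 |

The registers can share nine units in period 1. The allocation $(5,1,2)$ postpones the first loan by a period, and $(2,1,6)$ postpones the third. Both give the optimal cost $Z=1059$. They represent the satisfying assignments $(1,0,0)$ and $(0,0,1)$. The falsifying assignment $(0,1,0)$ would need the allocation $(2,6,2)$, which is one unit too many.

## 4. A Dynamic Programming Algorithm

We use the formulation of §2.2. As in [2], the horizon is cut where idle capacity vanishes. Here, however, different types are cut at different times, as the echelons are in the subplans of [11]. This allows the types to be eliminated one by one.

### 4.1. Subproblems

For a vector $c$ of step numbers indexed by a set of types, write $d(c)=\sum_id_i(c_i)$. A subproblem $(A,a,b,\theta)$ consists of a set $A\subseteq\{0,\dots,n\}$, vectors $a\le b$ in $\{0,\dots,N\}^A$, and an *external step* $\theta$, which may be absent ($\theta=\emptyset$).

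Type $i\in A$ is *present* at the steps $\tau$ with $a_i<\tau\le b_i$. It starts at level $d_i(a_i)$, must end at level $d_i(b_i)$, and must respect its lower bounds in between. A step is *internal* if both its types are in $A$ and present at that step. Only internal steps and $\theta$ may be used, and $\theta$ is free of charge.

Put $\Delta=d(b)-d(a)$. The subproblem is *admissible* in the following two cases.

- $\theta=\emptyset$ and $\Delta=0$.
- Exactly one type of $\theta$ is in $A$, and it is present at $\theta$. Further, $\Delta\ge0$ if this type is the receiver, and $\Delta\le0$ if it is the sender.

In the second case $\theta$ necessarily transfers $|\Delta|$ units.

Let $F(A,a,b,\theta)$ be the least cost, taken as $\infty$ if the subproblem is inadmissible or infeasible. Problem P is the subproblem with all $n+1$ types, $a=(0,\dots,0)$, $b=(N,\dots,N)$ and $\theta=\emptyset$.

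### 4.2. Recursive relations

An admissible subproblem with $a=b$, in particular one with $A$ empty, has value 0. In any other admissible subproblem, choose $j\in A$ with $a_j<b_j$. If there is an external step, *choose $j$ to be its type in $A$*. This choice prevents external steps from accumulating.

Let $A'=A-\{j\}$, and let $a'$ and $b'$ be the restrictions of $a$ and $b$ to $A'$. Put $\beta(s)=d(b)$ if $\theta\ne\emptyset$ and $s\ge\theta$, and $\beta(s)=d(a)$ otherwise. Define

$$\Phi_s(c,c')=\min\{F(A',c,c',\emptyset),\ h_s+F(A',c,c',s)\},$$

where the second term is included only if step $s$ is a transfer between $j$ and a type in $A'$.

**Lemma 3.** We have

$$F(A,a,b,\theta)=\min\sum_{s=a_j+1}^{b_j}\Phi_s(c^{s-1},c^s), \tag{6}$$

where the minimum is over all sequences $a'=c^{a_j}\le\dots\le c^{b_j}=b'$ such that

$$d(c^s)+d_j(s)\le\beta(s)\quad\text{for all }s. \tag{7}$$

*Proof:* Take a sequence of finite value. Concatenate optimal solutions of the smaller subproblems, and put $z_j(s)=\beta(s)-d(c^s)$. These levels have the required end values, and by (7) they respect the lower bounds. The change in $z_j$ at step $s$ is exactly the amount transferred by $\theta$, if $s=\theta$, and otherwise by the external step, if any, of the smaller subproblem with index $s$. This gives a solution, so the left side of (6) is at most the right side.

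For the converse, suppose the subproblem is feasible. Let $E$ be a cheapest set of internal steps which permits a solution, chosen minimal under inclusion. Form a network with a node $(i,\tau)$ whenever $i$ is present at $\tau$. Give this node the supply $d_i(\tau-1)-d_i(\tau)$, and add $\Delta$ at $(j,\theta)$ if $\theta\ne\emptyset$. Arcs $(i,\tau)\to(i,\tau+1)$ carry idle capacity, and each $\tau\in E$ gives an arc $(i_\tau,\tau)\to(j_\tau,\tau)$.

Call a vector $c$ with $a\le c\le b$ *closed* if, for every $\tau\in E$, $c_{j_\tau}\ge\tau$ implies $c_{i_\tau}\ge\tau$. The node sets with no entering arc are the sets $\{(i,\tau):\tau\le c_i\}$ with $c$ closed. Such a set has supply $\beta(c_j)-d(c)$. By Fact A, $E$ permits a solution if and only if

$$d(c)\le\beta(c_j)\quad\text{for every closed }c. \tag{8}$$

For each $s$ with $a_j<s<b_j$ there is a closed vector with $c_j=s$: take each $c_i$ to be the point of $[a_i,b_i]$ nearest to $s$. Raise $d_j(s)$ until (8) is tight for some closed vector with $c_j=s$. Each inequality (8) contains only one of the numbers $d_j(s)$. We can therefore do this *for all $s$ simultaneously* and keep (8) valid.

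Let $z$ be a solution for the raised bounds. It also solves the original subproblem, so by minimality it uses every step of $E$. The node set of a tight closed vector $c$ has supply zero, so no flow leaves it. Consequently:

(i) $z_i(c_i)=d_i(c_i)$ for all $i\in A'$;

(ii) for every $\tau\in E$, $c_{i_\tau}\ge\tau$ if and only if $c_{j_\tau}\ge\tau$.

These properties also hold for $a$ and $b$, and they are preserved by coordinatewise maxima. Taking running maxima, we obtain a nondecreasing sequence of vectors from $a$ to $b$ which satisfy (i) and (ii), and whose $j$-th coordinates are $a_j,\dots,b_j$. Let $c^s$ be their restrictions to $A'$.

The vectors are closed, so (7) follows from (8). By (ii), each step of $E$ between two types of $A'$ is internal to exactly one of the smaller subproblems. Also by (ii), if $s\in E$ involves $j$, then its other type is present at $s$ in the smaller subproblem with index $s$. By (i), $z$ restricts to solutions of all these subproblems. Hence the right side of (6) is at most the cost of $E$. ∎

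*Proof of Theorem 2:* Evaluate $F$ in order of increasing $|A|$. A set $A$ of size $k\le n$ has at most $(N+1)^{2k+1}$ subproblems. By Lemma 3, each is a shortest path problem in an acyclic network with at most $(N+1)^{2k-1}$ edges. For $k=n+1$ only one subproblem is needed. For fixed $n$ the total is $O(N^{4n})=O(T^{4n})$ operations. The first part of the proof of Lemma 3 recovers the policy. ∎

## 5. A Faster Algorithm for Symmetric Costs

We now keep only one time index for each type, together with a few digits of its capacity. The precision used for a capacity will depend on how nearly it is forced.

### 5.1. Graphic representation

With symmetric costs we may allow a conversion step to transfer a negative amount, since the reverse conversion in the same period costs the same. We may also allow only one installation per type, since later installations can be merged into the first.

For a set $E$ of steps with at most one installation per type, define an acyclic network $G(E)$ as follows.

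- For each $i=1,\dots,n$ there is a path from a common source, through nodes $(i,1),\dots,(i,N)$, to a common sink. Its arcs have lower bounds $d_i(0),\dots,d_i(N)$.
- A depot node has an arc from the source with lower bound $d_0(0)$, and an arc to the sink with lower bound 0.
- Each installation step $\tau\in E$ gives an arc from the depot to $(j_\tau,\tau)$ with lower bound 0.
- For each conversion step $\tau\in E$, the nodes $(i_\tau,\tau)$ and $(j_\tau,\tau)$ are merged.

Write $\lambda_e$ for the lower bound of arc $e$. By a *flow* we mean a real flow of value $R$ from source to sink, with no sign restriction. It is *feasible* if it respects the lower bounds. The bounds sum to $R$ at the source and at the sink, so they hold there with equality. Feasible flows are thus exactly the solutions which use only steps of $E$.

A *cut* is the set of arcs leaving a nonempty proper node set with no entering arc. Every arc lies in a cut, and a cut has at most $m=2n+1$ arcs. Every flow has total $R$ on every cut. The *slack* of a cut $C$ is $R-\sum_{e\in C}\lambda_e$. By Fact A, a feasible flow exists if and only if all slacks are nonnegative.

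Given a topological order of the nodes, its *frontiers* are the cuts defined by its initial segments. Each arc lies in a consecutive run of frontiers. Values on the arcs form a flow if and only if they total $R$ on every frontier.

### 5.2. Certificates of feasibility

Put $q=4m+2$ and $\lfloor x\rfloor_p=q^p\lfloor x/q^p\rfloor$. Suppose each arc has an integer *rank* $p_e\ge0$. The rank of a frontier is the largest rank of its arcs. Let $G_p$ be the undirected graph formed by all the nodes and the arcs of rank at least $p$.

A *certificate* consists of a topological order, ranks $p_e$, and integer multiples $w_e$ of $q^{p_e}$, such that:

(a) for every $p\ge1$, each component of $G_p$ occupies consecutive places in the order;

(b) every arc lies in a frontier of its own rank;

(c) every frontier $C$ of rank $p$ satisfies $\sum_{e\in C}\lfloor w_e\rfloor_p=\lfloor R\rfloor_p$;

(d) $\mu_e\le w_e-\lambda_e\le2q^{p_e+3}$, where $\mu_e=0$ if $p_e=0$ and $\mu_e=q^{p_e+1}$ otherwise.

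The next lemma shows that (a) and (b) prevent rounding errors from accumulating over the horizon.

**Lemma 4.** Suppose the order and the ranks satisfy (a) and (b).

(i) Given multiples $w_e$ satisfying (c), there is a flow $z$ with $z_e=w_e$ on arcs of rank 0, and

$$|z_e-w_e|\le q^{p_e+1}\quad\text{for all }e. \tag{9}$$

(ii) Given a flow $z$, there are multiples $w_e$ satisfying (c) and (9), with $w_e\in\{\lfloor z_e\rfloor,\lceil z_e\rceil\}$ on arcs of rank 0.

*Proof:* In both parts we proceed by increasing rank. At stage $p$ we define the missing values on the arcs of rank $p$, so that all frontiers of rank $p$ have the required total. At stage 0, put $z_e=w_e$ for (i). For (ii), apply Fact B to the equations of the frontiers of rank 0.

Let $p\ge1$ and let $K$ be a component of $G_p$. By (a), it is a succession of components $K_1,\dots,K_r$ of $G_{p+1}$. Let $C_h$ be the frontier between $K_h$ and $K_{h+1}$. It splits $K$, but no other component of $G_p$ and no component of $G_{p+1}$. So it has rank $p$, and its arcs of rank $p$ lie within $K$. Every frontier of rank $p$ arises in this way, and we may treat each $K$ separately.

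Call the arcs of rank less than $p$ in $C_1,\dots,C_{r-1}$ *fine*. By (b), a fine arc also lies in a frontier of rank less than $p$, and such a frontier cannot split $K$. The arc therefore lies in the frontier just before $K$ or the one just after $K$. Hence *there are at most $2m$ fine arcs, however long $K$ is*.

Put $\alpha_0=R-\lfloor R\rfloor_p$, and $\alpha_e=\lfloor w_e\rfloor_p-z_e$ for each fine arc. Then $|\alpha_0|\le q^p$, and $|\alpha_e|\le2q^p$ by (9) at the earlier stages. We claim that there are numbers $\gamma_e$ on the arcs of rank $p$ in $K$ such that

$$\sum_{e\in C_h,\ p_e=p}\gamma_e=\alpha_0+\sum_{e\in C_h,\ e\text{ fine}}\alpha_e\quad\text{for all }h,\qquad|\gamma_e|\le(4m+1)q^p. \tag{10}$$

To see this, contract each $K_h$ to a point. The arcs of rank $p$ connect these points. Each of the at most $2m+1$ terms $\alpha$ occurs in a consecutive range of the equations, say those with indices $h,\dots,h'$. Send the amount $\alpha$ along a simple undirected path from $K_h$ to $K_{h'+1}$, counting it negatively on arcs traversed backwards. This contributes $\alpha$ to the frontiers $C_h,\dots,C_{h'}$ and zero to the others. Adding the paths gives (10).

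For (i), put $z_e=w_e+\gamma_e$ on the arcs of rank $p$. By (c) and (10), each $C_h$ has total $R$, and (9) holds.

For (ii), the real numbers $\tilde w_e=z_e-\gamma_e$ satisfy

$$\sum_{e\in C_h,\ p_e=p}\tilde w_e=\lfloor R\rfloor_p-\sum_{e\in C_h,\ e\text{ fine}}\lfloor w_e\rfloor_p .$$

The right sides are multiples of $q^p$. By Fact B we can round the $\tilde w_e$ to neighbouring multiples $w_e$ of $q^p$ and keep these equations. Then (c) holds, and $|z_e-w_e|\le(4m+2)q^p=q^{p+1}$. ∎

**Lemma 5.** $G(E)$ has a feasible flow if and only if it has a certificate with all ranks at most $\log_2R$.

*Proof:* Given a certificate, the flow of Lemma 4(i) satisfies $z_e\ge w_e-\mu_e\ge\lambda_e$.

Conversely, suppose a feasible flow exists. Let $\sigma_e\ge0$ be the least slack of a cut containing $e$. A cut has at most $m$ arcs, so raising every $\lambda_e$ by $\sigma_e/m$ leaves all slacks nonnegative. There is therefore a flow $z$ with

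$$\sigma_e/m\le z_e-\lambda_e\le\sigma_e. \tag{11}$$

The upper bound holds because the excesses $z_e-\lambda_e$ on a cut are nonnegative and sum to its slack.

Let $p_e$ be the largest $p\ge1$ with $\sigma_e\ge q^{p+2}$, or 0 if there is none. Then $\sigma_e<q^{p_e+3}$. Since $\sigma_e\le(n+1)R$, we also have $p_e\le\log_2R$.

Fix $p\ge1$. An arc $e$ of rank less than $p$ lies in a cut of slack less than $q^{p+2}$. All arcs of this cut have rank less than $p$, so its node set is a union of components of $G_p$. Arc $e$ leaves this set and no arc enters it. Thus, when the components of $G_p$ are contracted, $e$ is not a loop and lies on no directed cycle.

We can therefore order the components of $G_1$ topologically, then the components of $G_2$ within each of them, and so on down to single nodes. The result is a topological order satisfying (a). An arc of rank $p$ joins different components of $G_{p+1}$. The frontier just after the component of its tail contains the arc and has rank $p$, which proves (b).

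Lemma 4(ii) now gives $w$ satisfying (c). The upper bound in (d) follows from (9) and (11). For an arc of rank 0, the lower bound holds because $\lambda_e$ is an integer. For an arc of rank $p\ge1$,

$$w_e-\lambda_e\ge q^{p+2}/m-q^{p+1}\ge q^{p+1}. \qquad ∎$$

### 5.3. The recursion

*Proof of Theorem 3:* We construct $E$ and a certificate together, placing one node at a time and beginning with the source. A state records:

1. for each type $i\ge1$, the number $\tau_i$ of its nodes already placed;
2. whether the depot has been placed, and which types have an installation arc in the current frontier (the heads of these arcs are not yet chosen);
3. for each frontier arc, the pair $(p_e,w_e)$ and whether (b) has already been met for it;
4. for each $p$, the partition of the frontier arcs according to the components which contain their tails in the placed part of $G_p$.

There are four kinds of move.

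- Place the depot, choosing the types which are to have an installation.
- Place a single node $(i,\tau_i+1)$. If this step is an installation of type $i$ and its arc is waiting, we may attach the arc and pay the set-up cost.
- Place the merged node of a conversion step $\tau$ and pay $h_\tau$, provided both its types stand at $\tau-1$.
- Place the sink, once all other nodes are placed and no installation arc is waiting.

Each move also chooses $(p_e,w_e)$ for the arcs leaving the new node. In item 4, it merges the classes of the incoming arcs of rank at least $p$, and puts the new arcs in the resulting class (a new class if there are no such incoming arcs). Conditions (c) and (d) are checked on each frontier. Condition (b) is checked when an arc leaves the frontier.

Condition (a) is equivalent to the following test: whenever the new node is the last node of its component of $G_p$, the new frontier has no arc of rank at least $p$. The test is clearly necessary. If (a) fails, a node of one component lies between two nodes of another. Whichever of the two ends first is then followed by a frontier which splits the other, so the test fails.

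The test can be made from the state. The new node is the last of its component exactly when no frontier arc of rank at least $p$ has its tail in the placed component of that node.

Complete sequences of moves thus correspond to sets $E$ with a certificate. By Lemma 5, a shortest path in this acyclic state network gives an optimal $E$. The proof of Lemma 4(i) recovers the amounts.

Item 1 has $(N+1)^n$ values. By (d), each of the at most $m$ frontier arcs has $O(q^3\log(R+2))$ possible pairs $(p_e,w_e)$. The partitions in item 4 are nested, so they are specified by at most $m-1$ mergers and the ranks at which these occur. There are therefore $T^n(n\log(R+2))^{O(n)}$ states, each with $(n\log(R+2))^{O(n)}$ moves. ∎

## 6. Variants of Problem P

### 6.1. Non-decreasing demand

Suppose that initial capacities are zero and that no demand ever falls. A set of operations then suffices exactly when each type can be reached from the depot, by these operations and by waiting, no later than its first positive demand. Indeed, $D_{iT}$ units can be sent to type $i$ along such a route and left there.

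A recursion on the period and the set of types reached solves this case in $O(2^nn^2T)$ operations. For set-up costs, the growth of the exponent in Theorem 1 is thus due to declining demand.

### 6.2. Unit costs

Unless P = NP, Theorem 2 does not extend to time-dependent unit costs, even for $n=2$. The argument is essentially the one known for remanufacturing [9], and we restate it for completeness.

Let $a_1,\dots,a_T$ be positive integers with sum $2B$. Type 1 has initial capacity $B$ and no demand. Type 2 has no initial capacity, and $D_{2t}=a_1+\dots+a_t$. Installing $y>0$ units of type 2 in period $t$, or converting them from type 1, costs $1+2(T-t)y$. All other operations are prohibitively expensive.

The total cost is $2\sum_{t<T}D_{2t}$, plus twice the total idle capacity of type 2, plus the number of operations. A period with no operation must inherit at least one idle unit of type 2. The last two terms therefore sum to at least $T$, with equality exactly when each period $t$ has one operation, of amount $a_t$. The conversions must total $B$, so equality is possible exactly when some of the $a_t$ sum to $B$.

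## 7. Conclusions

With fluctuating demand, free idle capacity and pure set-up costs, the power of $R$ in the recursion of [2] can be removed for every fixed number of types. Under SETH, an exponent of at least $n-2$ must nevertheless remain. For symmetric costs we attain exponent $n$, up to a factor polylogarithmic in $R$.

The exact exponent between $n-2$ and $n$ is left open. So is the question whether asymmetric set-up costs, for which we obtain exponent $4n$, also admit exponent $n+O(1)$.
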